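# Asymptotically exact adaptation in sup-norm to unknown anisotropic Hölder smoothness

Claude

*Autonomous unpublished manuscript*

A function of $d\ge2$ variables is observed in Gaussian white noise. It belongs to an anisotropic Hölder class whose exponents, in $(0,1]$, and radii are all unknown. We find the exact adaptive constant in sup-norm, for bounded losses and for every power loss, and we construct one estimator that attains it on all the classes at once. For bounded losses it equals the minimax constant times an explicit factor lying in $[2^{(d-1)/(d+2)},2)$.

**Key Words:** adaptive estimation, anisotropic Hölder class, exact constant, uniform norm, white noise model.

## 1 Introduction

We observe
$$dY_t=f(t)\,dt+\varepsilon\,dW_t,\qquad t\in[0,1]^d,\qquad \varepsilon=\sigma/\sqrt n, \tag{1}$$
where $W$ is a Brownian sheet, $\sigma$ is known and $d\ge2$. For $\theta=(\beta,L)\in(0,1]^d\times(0,\infty)^d$, put $\rho_\theta(x)=\sum_iL_i|x_i|^{\beta_i}$ and
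$$\Sigma(\theta)=\{f:[0,1]^d\to\mathbb R:\ |f(x)-f(x')|\le\rho_\theta(x-x')\text{ for all }x,x'\}.$$
We write $[d]=\{1,\dots,d\}$ and, for $S\subset[d]$,
$$\bar\beta=\Big(\sum_i1/\beta_i\Big)^{-1},\qquad \nu=\frac{\bar\beta}{2\bar\beta+1},\qquad \omega_i=\frac{\bar\beta}{\beta_i},\qquad \omega(S)=\sum_{i\in S}\omega_i .$$

Let $r_n(\theta)=C_0(\theta)(\log n/n)^\nu$, where $C_0$ is the constant of Bertin (2004), recalled in Section 2. For $p\ge0$, let $\mathcal W_p$ be the set of continuous non-decreasing functions $w\ge0$ on $[0,\infty)$ with $w(u)=O(1+u^p)$. The risk of an estimator $\hat f_n$ on $\Sigma(\theta)$ is
$$R_n(\hat f_n,\theta)=\sup_{f\in\Sigma(\theta)}\mathbb E_f\,w(\Delta_n),\qquad \Delta_n=\frac{\|\hat f_n-f\|_\infty}{r_n(\theta)}.$$

Suppose we only know that $\beta$ lies in a set $B$, which may be all of $(0,1]^d$. For $p>0$, we call $\hat f_n$ *$p$-adaptive* if
$$\sup_L\ \limsup_{n\to\infty}\ \sup_{f\in\Sigma(\beta,L)}\mathbb E_f\Delta_n^p<\infty\qquad\text{for every }\beta\in B. \tag{2}$$
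For $p=0$ we require instead that the same expression, with $\mathbb P_f(\Delta_n>A)$ in place of $\mathbb E_f\Delta_n^p$, tend to $0$ as $A\to\infty$. Thus an adaptive estimator matches the minimax risk up to a factor depending only on $\beta$. The problem is to find the best such factor.

Exact sup-norm constants for a known class are due to Korostelev (1993) and Donoho (1994) when $d=1$. Bertin (2004) treated the classes $\Sigma(\theta)$ and pointed to adaptation as a further use of her bounds. Under quadratic loss, Pinsker's constant can be attained adaptively (Efromovich and Pinsker, 1984). In sup-norm, exact adaptation was studied by Lepski (1992) for univariate Hölder classes and by Tsybakov (1998) for Sobolev classes.

The closest work is Bertin (2005), on finite families of anisotropic classes with given radii. To our knowledge, the bounds there meet only under further restrictions on the family. No exact constant seems to have been known for general non-nested families, for a continuum of exponents, or for unknown radii. On whole anisotropic scales, the optimal rate is attained by the methods of Goldenshluger and Lepski (2009) and Lepski (2013), without sharp constants.

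We prove that the asymptotic risks of $p$-adaptive estimators, viewed as functions of $\theta$, have a least element, and we compute it. In particular, no trade-off between classes is needed. For bounded losses, the ratio of the adaptive constant to the minimax constant is
$$\kappa(\beta)=2^{(1-\min_i\omega_i)/(2\bar\beta+1)}. \tag{3}$$
This ratio is the same whether only $L$ or the whole of $(\beta,L)$ is unknown.

The loss is caused by functions that oscillate in $d-1$ directions and are constant in the remaining one. An adaptive estimator has to recover such a function very accurately. Yet its valleys can hide a bump that is twice as steep as usual in those $d-1$ directions.

Our estimator uses two known devices. One is the comparison of two kernels through a third (Kerkyacharian et al., 2001; Goldenshluger and Lepski, 2009). The other is the max–min combination of pairwise estimators of Juditsky and Nemirovski (2020). The new ingredients are a data-driven error bound that loses no constant (Proposition 1) and couplings of kernels whose cost matches the lower bound (Proposition 2).

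Section 2 describes the estimator and states the results. Sections 3 and 4 prove the upper and lower bounds. Two lemmas are proved in the Appendix.

## 2 The estimator and main result

We use the kernel and the constant of Bertin (2004):
$$K_\beta(u)=\frac{\bar\beta+1}{\alpha\bar\beta^2}\Big(1-\sum_i|u_i|^{\beta_i}\Big)_+,\qquad \alpha=\frac{2^d\prod_i\Gamma(1/\beta_i)}{\Gamma(1/\bar\beta)\prod_i\beta_i},$$
$$C_0(\theta)=\Big(\sigma^{2\bar\beta}\Big(\frac{\bar\beta+1}{\alpha\bar\beta^3}\Big)^{\bar\beta}\prod_iL_i^{\omega_i}\Big)^{1/(2\bar\beta+1)}.$$
Set $K_{\beta,h}(x)=K_\beta(x_1/h_1,\dots,x_d/h_d)/(h_1\cdots h_d)$ and $\lambda_n(\beta)=\sqrt{2\log n/(2\bar\beta+1)}$.

**Lemma 1.** *The kernel $K_\beta$ is a probability density, and $\int|u_i|^{\beta_i}K_\beta(u)\,du=(1-2\nu)\omega_i$. If $r=r_n(\theta)$ and $h_i=(r/L_i)^{1/\beta_i}$, then, with norms in $L_2(\mathbb R^d)$,*
$$\|(r-\rho_\theta)_+\|_2=\varepsilon\lambda_n(\beta),\qquad \varepsilon\lambda_n(\beta)\|K_{\beta,h}\|_2=2\nu r. \tag{4}$$

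We treat the boundary by reflection. Let $\pi(x)=(\operatorname{dist}(x_i,2\mathbb Z))_{i\le d}$, and for a compactly supported function $Q$ put $Q^t(u)=\sum_{x:\pi(x)=u}Q(x-t)$. Define
$$\hat f_Q(t)=\int_{[0,1]^d}Q^t(u)\,dY_u=f_Q(t)+Z_Q(t),$$
where $f_Q=\mathbb E_f\hat f_Q$. The centred Gaussian field $Z_Q$ does not depend on $f$.

If a random vector $U$ has density $K$, then $f_K(t)=\mathbb Ef(\pi(t+U))$. The map $\pi$ contracts each coordinate. Hence, for $f\in\Sigma(\theta)$ and any coupling of $U$ with a vector $U''$ of density $J$,
$$\|f_K-f\|_\infty\le\mathbb E\rho_\theta(U),\qquad \|f_K-f_J\|_\infty\le\mathbb E\rho_\theta(U''-U). \tag{5}$$

For a non-random continuous function $D$, let $\Psi_J(D)=\mathbb E\|D+Z_J\|_\infty$. This is a known functional, which we shall evaluate at functions of the data. To each ordered pair $(\theta,\theta')$ from a finite grid $\Theta_n$ we attach three kernels $K,K',J$ and three numbers $s,v,v'$, chosen in Section 3. We then put
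$$T_{\theta\theta'}=\hat f_J+s+\big(\Psi_J(\hat f_K-\hat f_J)-v\big)_+-\big(\Psi_J(\hat f_{K'}-\hat f_J)-v'\big)_+ . \tag{6}$$
The estimator is
$$f_n^*(t)=\max_{\theta\in\Theta_n}\ \min_{\theta'\in\Theta_n}T_{\theta\theta'}(t). \tag{7}$$

To state its risk, define for $S\subset[d]$ and $y\ge0$
$$\Lambda_\beta(y)=\max_{F\subset[d]}2^{|F|}\big(1-\omega(F)+y\big),\qquad M_\beta(S,y)=\big(2^{\omega(S)}\Lambda_\beta(y)^{\bar\beta}\big)^{1/(2\bar\beta+1)}. \tag{8}$$
Write $M_0(\beta)=M_\beta(\emptyset,0)$, so that $\kappa(\beta)M_0(\beta)=\max_{S\ne[d]}M_\beta(S,0)$. Finally, let
$$M^*(\beta)=\max\Big\{\kappa(\beta)M_0(\beta),\ \sup_{\beta'\in B,\ \bar\beta'>\bar\beta}M_\beta\Big(\{i:\beta_i'\le\beta_i\},\ p\,\frac{\bar\beta'-\bar\beta}{2\bar\beta'+1}\Big)\Big\}, \tag{9}$$
where an empty supremum is $0$.

**Theorem 1.** *Let $d\ge2$ and $p\ge0$, and let $B$ be a non-empty relatively closed subset of $(0,1]^d$.*

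*(i) There is a $p$-adaptive estimator $f_n^*$ of the form (7) such that, for all $\theta\in B\times(0,\infty)^d$ and all $w\in\mathcal W_p$,*
$$\lim_{n\to\infty}R_n(f_n^*,\theta)=w(M^*(\beta)).$$

*(ii) Every $p$-adaptive estimator $\hat f_n$ satisfies, for each such $\theta$ and $w$,*
$$\liminf_{n\to\infty}R_n(\hat f_n,\theta)\ge w(M^*(\beta)).$$

The same arguments cover known radii and give the non-adaptive benchmark.

**Theorem 2.** *Fix $L$, and let $B$ be finite with pairwise distinct values of $\bar\beta$. If adaptivity is required for this $L$ only, then Theorem 1 holds on $B\times\{L\}$, with $M_0$ in place of $\kappa M_0$ in (9). Moreover, for every $\theta$ and $w\in\mathcal W_p$,*
$$\lim_{n\to\infty}\ \inf_{\hat f_n}R_n(\hat f_n,\theta)=w(M_0(\beta)),$$
*where the infimum is over all estimators.*

**Remark 1.** If $\bar\beta'>\bar\beta$, then $\{i:\beta_i'\le\beta_i\}\ne[d]$. So for $p=0$ we have $M^*=\kappa M_0$ whatever $B$ is, as announced in (3). Since $\bar\beta\le1/d$ and $\min_i\omega_i\le1/d$, we have $2^{(d-1)/(d+2)}\le\kappa<2$. In contrast, Theorem 2 with $p=0$ shows no loss when $L$ is known and the exponents in $B$ increase strictly in all coordinates together.

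**Remark 2.** For the full scale $B=(0,1]^d$, formula (9) is a finite maximum. With $\bar\beta_S=(d-|S|+\sum_{i\in S}1/\beta_i)^{-1}$,
$$M^*(\beta)=\max_{S\ne[d]}M_\beta\Big(S,\ p\,\frac{\bar\beta_S-\bar\beta}{2\bar\beta_S+1}\Big).$$

**Remark 3.** The sets $F$ in (8) index the faces of the cube. For $d\ge2$ we have $M_0>1$ unless $d=2$ and $\beta_1=\beta_2$. Theorem 2 therefore corrects the constant stated in Bertin (2004). The proof of Proposition 2 there takes the squared norm of a boundary kernel to be $\|K\|_2^2$, whereas it is $2^{|F|}\|K\|_2^2$. If the loss is measured on a closed subcube of $(0,1)^d$, our proofs apply with $F=\emptyset$ only. In that case $\Lambda_\beta(y)=1+y$, and her constant is recovered.

**Remark 4.** The condition $d\ge2$ cannot be dropped. For $d=1$ and $B=\{\beta\}$, formula (9) gives $M^*=1$. Proposition 6 shows that this value is not attainable when $\beta$ is small.

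We use the convention $u_+^0=I_{\{u>0\}}$. Section 3 proves that, for every $\theta\in B\times(0,\infty)^d$ and $\delta>0$, the estimator $f_n^*$ satisfies
$$\sup_{f\in\Sigma(\theta)}\mathbb E_f\big(\Delta_n-M^*(\beta)-\delta\big)_+^p\to0. \tag{10}$$
Section 4 proves that every $p$-adaptive estimator satisfies
$$\sup_{f\in\Sigma(\theta)}\mathbb P_f\big(\Delta_n>M^*(\beta)-\delta\big)\to1. \tag{11}$$
For $w\in\mathcal W_p$ we have $w(u)\le w(M^*+2\delta)+C_\delta(u-M^*-\delta)_+^p$. As $w$ is continuous and monotone, (10) and (11) give Theorem 1.

## 3 Upper bound

Fix a compact set $\Theta\subset B\times(0,\infty)^d$ and a continuous function $c>M^*$ on $(0,1]^d$. Put $a_n(\theta)=c(\beta)r_n(\theta)$.

For $\theta\in\Theta$, obtain $\theta^\circ$ by rounding each $\beta_i$ down, and each $L_i$ up, to a multiple of $(\log n)^{-2}$. The grid $\Theta_n=\{\theta^\circ:\theta\in\Theta\}$ has $O((\log n)^{4d})$ points. We have $\Sigma(\theta)\subset\Sigma(\theta^\circ)$, and $a_n(\theta^\circ)/a_n(\theta)\to1$ uniformly on $\Theta$.

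We start with the stochastic terms. Call a sequence of densities $Q=Q_n$ *regular at scale* $g=(g_1,\dots,g_d)$ if, for some constant $C$ and all large $n$,

- $n^{-C}\le g_i\le n^{-1/C}$ for all $i$;
- $Q$ vanishes outside $\prod_i[-Cg_i,Cg_i]$;
- a shift by $u\in[-g_i,g_i]$ in coordinate $i$ changes $Q$ by at most $C(|u|/g_i)^{1/C}/(g_1\cdots g_d)$.

We then write $\tau_Q=\varepsilon(g_1\cdots g_d)^{-1/2}$. The field $Z_Q$ has a continuous version, and its standard deviation is $O(\tau_Q)$ (see the Appendix).

For regular $K$ and $J$, put
$$G=Z_K-Z_J+\widetilde Z_J,$$
where $\widetilde Z_J$ is a copy of $Z_J$ independent of $W$.

**Proposition 1.** *Let $K,J$ be regular with $\tau_J=O(\tau_K)$, and let $\widehat\Psi=\Psi_J(\hat f_K-\hat f_J)$. There is a constant $C$ such that, for all continuous $f$ and all $x>0$,*
$$\mathbb P_f\big(\|f_K-\hat f_J\|_\infty>\widehat\Psi+x\big)\le2e^{-x^2/(C\tau_K^2)}, \tag{12}$$
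$$\widehat\Psi\le\|f_K-f_J\|_\infty+\mathbb E\big(\|G\|_\infty\mid W\big). \tag{13}$$

*Proof.* Let $D=f_K-f_J$. Then $f_K-\hat f_J=D-Z_J$ and $\widehat\Psi=\Psi_J(D+Z_K-Z_J)$. By the symmetry of $Z_J$ and the convexity of $\Psi_J$,
$$\mathbb E\|D-Z_J\|_\infty=\Psi_J(D)\le\mathbb E\widehat\Psi .$$
Both $\|D-Z_J\|_\infty$ and $\widehat\Psi$ are $1$-Lipschitz functions, for the sup-norm, of Gaussian fields with standard deviation $O(\tau_K)$. Applying the concentration inequality (20) to each of them gives (12). Since $\widehat\Psi=\mathbb E(\|D+G\|_\infty\mid W)$, the triangle inequality gives (13). □

Call a positive sequence $V$ a *threshold of order* $z\ge0$ for $(K,J)$ if, for all $\delta>0$ and $q\ge1$, there is $\gamma>0$ such that
$$\mathbb E\big(\|G\|_\infty/V-1-\delta\big)_+^q=O(n^{-z-\gamma}).$$

**Lemma 2.** *Let $K,J$ be regular and let $z\ge0$.*

*(i) If $\tau_J=O(\tau_K)$, then $C\tau_K\sqrt{\log n}$ is a threshold of order $z$ when $C$ is large enough.*

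*(ii) Let $K=K_{\beta,h}$ with $h_i=n^{-\nu/\beta_i+o(1)}$. Assume either that $\tau_J=o(\tau_K)$, or that $J=K_{\beta,g}$ with $g_i\ge h_i$ for all $i$. Then every subsequence has a further subsequence along which*
$$V(h)=\varepsilon\lambda_n(\beta)\|K_{\beta,h}\|_2\sqrt{\Lambda_\beta\big((2\bar\beta+1)z\big)}$$
*is a threshold of order $z$.*

We now choose the kernels. Consider two sequences $\theta_n=(\beta_n,L_n)$ and $\theta_n'=(\beta_n',L_n')$ in $\Theta_n$, with $n$ in an infinite set. Passing to a subsequence, assume that they converge to points $(\beta,L)$ and $(\beta',L')$ of $\Theta$.

We write $\rho,r,a$ for $\rho_{\theta_n},r_n(\theta_n),a_n(\theta_n)$, while $\bar\beta,\nu,\omega_i$ refer to the limit $\beta$. Primes denote the same objects for the second sequence. Put
$$z=p(\nu'-\nu)_+,\qquad z'=p(\nu-\nu')_+,\qquad y=(2\bar\beta+1)z=p\,\frac{(\bar\beta'-\bar\beta)_+}{2\bar\beta'+1}.$$
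Note that $r=n^{-\nu+o(1)}$ and $(r/r')^p\le n^{z+o(1)}$.

**Proposition 2.** *Along a subsequence, there are random vectors $U,U',U''$ with regular densities $K,K',J$, a threshold $V$ of order $z$ for $(K,J)$, and a threshold $V'$ of order $z'$ for $(K',J)$, such that*
$$\tau_J=O(\min(\tau_K,\tau_{K'})),\qquad \tau_K\sqrt{\log n}+V=O(r),\qquad \tau_{K'}\sqrt{\log n}+V'=O(r'),$$
*and*
$$\mathcal B+V+V'\le(1+o(1))\big(M^*(\beta)r+M^*(\beta')r'\big), \tag{14}$$
*where $\mathcal B=\mathbb E\rho(U)+\mathbb E\rho(U''-U')+\mathbb E\rho'(U')+\mathbb E\rho'(U''-U)$.*

*Proof.* For a constant $M>0$ to be chosen, define
$$k_i=\Big(\frac{Mr}{L_{n,i}}\Big)^{1/\beta_{n,i}},\qquad k_i^-=\Big(\frac{Mr}{2L_{n,i}}\Big)^{1/\beta_{n,i}},\qquad b_i=(1-2\nu)\omega_iMr.$$
Let $k^S$ be the vector with coordinates $k_i^-$ on $S$ and $k_i$ off $S$. Let $\xi$ have density $K_\beta$, and put $m_i(u)=L_{n,i}\mathbb E|u\xi_i|^{\beta_{n,i}}$. Lemma 1, scaling and $\beta_n\to\beta$ give
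$$m_i(k_i)=2m_i(k_i^-)\sim b_i,\qquad \sum_ib_i+2\nu Mr=Mr, \tag{15}$$
$$V(k^S)\sim2\nu Mr\,\big(M_\beta(S,y)/M\big)^{1/(2\nu)}. \tag{16}$$
The function $m_i$ is increasing on $(0,\infty)$, and $V(h)$ decreases in each $h_i$. If $k_i^-\le h_i\le k_i$ for all $i$, then $K=K_{\beta,h}$ is regular at scale $h$ and $\tau_K\sqrt{\log n}\asymp V(h)\asymp r$. The primed quantities are defined in the same way from a constant $M'$.

*Case 1: $\beta\ne\beta'$.* The statement is symmetric, so assume $\bar\beta\le\bar\beta'$. Let
$$S=\{i:\beta_i'\le\beta_i\},\qquad S'=\{i:\beta_i\le\beta_i'\},\qquad M=M_\beta(S,y),\qquad M'=M_{\beta'}(S',0).$$
Then $S\ne[d]$ and $M\le M^*(\beta)$. Take $h=k^S$ and $h'=(k')^{S'}$. Let $U,U'$ be independent with densities $K_{\beta,h}$ and $K_{\beta',h'}$, and set
$$U_i''=U_i\,I_{\{i\in S\}}+U_i'\,I_{\{i\in S'\}}.$$

We first check that $J$ is regular. Write $E=S\cap S'$. Let $g_i$ equal $h_i$ on $S\setminus E$, $h_i'$ on $S'\setminus E$, and $\max(h_i,h_i')$ on $E$. In terms of the marginal densities $K_S$ and $K'_{S'}$,
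$$J(x)=\int_{\mathbb R^E}K_S(x_{S\setminus E},u)\,K'_{S'}(x_{S'\setminus E},x_E-u)\,du .$$
The integrand is $O(\prod_Sh_i^{-1}\prod_{S'}h_i'^{-1})$, and its support has volume $O(\prod_E\min(h_i,h_i'))$. The product of these bounds is $O(1/(g_1\cdots g_d))$. A shift of $x_i$ can be placed on a factor whose $i$th bandwidth is $g_i$. The marginals of $K_\beta$ and $K_{\beta'}$ are Hölder continuous, so the same estimate shows that $J$ is regular at scale $g$.

Next we bound $\mathcal B$. The difference $U_i''-U_i'$ is $0$ off $S$, is $U_i$ on $E$, and is $U_i-U_i'$ on $S\setminus E$. On $S\setminus E$ we have $\beta_i>\beta_i'$, hence
$$|U_i'|^{\beta_{n,i}}=O\big(r'^{\,\beta_{n,i}/\beta'_{n,i}}\big)=o(r').$$
Subadditivity of $|\cdot|^{\beta_{n,i}}$ and (15) now give
$$\mathbb E\rho(U)+\mathbb E\rho(U''-U')\le(1+o(1))\sum_ib_i+o(r').$$
The same bound holds with the roles exchanged. Therefore $\mathcal B\le(1+o(1))\sum_i(b_i+b_i')$.

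It remains to choose the thresholds. On $S\setminus E$ we have $\nu/\beta_i<\nu'/\beta_i'$, so $h_i/h_i'\to\infty$. Thus $\tau_J\le\tau_{K'}$ for large $n$.

- If $\bar\beta<\bar\beta'$, then $r'=o(r)$, and so $\tau_J=o(\tau_K)$. Take $V=V(h)$ from Lemma 2(ii) and $V'=O(r')$ from Lemma 2(i). By (15) and (16), the left side of (14) is at most $(1+o(1))Mr$.
- If $\bar\beta=\bar\beta'$, then $S\setminus E$ and $S'\setminus E$ are both non-empty. Hence $\tau_J=o(\min(\tau_K,\tau_{K'}))$ and $M'\le M^*(\beta')$. Take $V=V(h)$ and $V'=V'(h')$. The left side of (14) is at most $(1+o(1))(Mr+M'r')$.

*Case 2: $\beta=\beta'$.* Now $z=z'=0$. Take $M=M'=\kappa(\beta)M_0(\beta)$. For bandwidths $h,h'$ to be chosen, use the coupling
$$U_i=h_i\xi_i,\qquad U_i'=h_i'\xi_i,\qquad U_i''=\max(h_i,h_i')\,\xi_i.$$
Lemma 2(ii) provides the thresholds $V=V(h)$ and $V'=V(h')$. Coordinate $i$ contributes to $\mathcal B$ at most
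$$\mathcal B_i=m_i(h_i)\big(1+I_{\{h_i>h_i'\}}\big)+m_i'(h_i')\big(1+I_{\{h_i'>h_i\}}\big).$$
By (15), it suffices to arrange that
$$\mathcal B_i\le(1+o(1))(b_i+b_i')\ \text{ for all }i,\qquad V+V'\le(1+o(1))\,2\nu M(r+r'). \tag{17}$$
Since $d\ge2$, after extracting a subsequence and possibly exchanging the two sequences, one of the following holds for all $n$.

*(a) There are $j\ne l$ with $k_j\le k_j'$ and $k_l\ge k_l'$.* Choose
$$(h_j,h_j')=\big(k_j,\ \max(k_j,k_j'^-)\big),\qquad (h_l,h_l')=\big(\max(k_l',k_l^-),\ k_l'\big),$$
and $(h_i,h_i')=(k_i^-,k_i'^-)$ for the other $i$.

For those other $i$, the first part of (17) follows from (15). In coordinate $j$, either $h_j'=h_j\le k_j'$ and neither term is doubled, or $h_j'=k_j'^->h_j$ and only $m_j'(k_j'^-)$ is doubled. In both cases $\mathcal B_j\le m_j(k_j)+m_j'(k_j')$. Coordinate $l$ is symmetric.

Coordinatewise, $k^{[d]\setminus\{j\}}\le h\le k$ and $(k')^{[d]\setminus\{l\}}\le h'\le k'$. Since $M\ge M_\beta(S,0)$ for every $S\ne[d]$, (16) gives the second part of (17).

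*(b) $k_i<k_i'$ for all $i$, and $r'\le r/2$.* Take any $j\ne l$. Choose the bandwidths as in (a), except that $(h_l,h_l')=(k_l^-,k_l')$. Only $\mathcal B_l$ needs a new check. Since $b_l'\le b_l/2$,
$$\mathcal B_l\sim b_l/2+2b_l'\le b_l+b_l'.$$

*(c) $k_i<k_i'$ for all $i$, and $r'>r/2$.* Take $h=h'=k$. No term is doubled, so the first part of (17) holds. Because $\bar\beta\le1/2$ and $\min_i\omega_i\le1/2$,
$$\kappa^{1/(2\nu)}=2^{(1-\min_i\omega_i)/(2\bar\beta)}\ge\sqrt2 .$$
By (16) with $S=\emptyset$, we get $V+V'\le(1+o(1))\,2\nu M\sqrt2\,r$, and $\sqrt2\,r\le r+r'$. Finally, $\tau_{K'}\sqrt{\log n}+V'=O(r)=O(r')$. □

**Proposition 3.** *Let $\eta_n=e^{-\sqrt{\log n}}$. For all large $n$ and all $\theta,\theta'\in\Theta_n$, there is $T=T_{\theta\theta'}$ of the form (6) such that*
$$\sup_{f\in\Sigma(\theta)}\mathbb E_f\Big(\frac{\sup_t(f-T)(t)}{a_n(\theta)}-1\Big)_+^p\le\eta_n,\qquad \sup_{f\in\Sigma(\theta')}\mathbb E_f\Big(\frac{\sup_t(T-f)(t)}{a_n(\theta')}-1\Big)_+^p\le\eta_n.$$

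*Proof.* Suppose that no such $T$ exists for some pairs $(\theta_n,\theta_n')$ and infinitely many $n$. Apply Proposition 2 to these pairs. For $\delta>0$ put
$$v=\mathbb E\rho'(U''-U)+V+2\delta r,\qquad e=\mathbb E\rho(U)+v+\delta r,$$
$$X=(\widehat\Psi-v)_+,\qquad \zeta=\big(\|f_K-\hat f_J\|_\infty-\widehat\Psi-\delta r\big)_+,$$
and define $v',e',X',\zeta'$ symmetrically. Then $e+e'=\mathcal B+V+V'+3\delta(r+r')$. By (14) and $c>M^*$, we can fix $\delta$ so that $e+e'\le a+a'$ for large $n$. Take
$$T=\hat f_J+e-a+X-X'.$$

If $f\in\Sigma(\theta_n)$, then (5) gives $\|f-\hat f_J\|_\infty\le e+X+\zeta$. Hence
$$f-T\le a+X'+\zeta.$$
If $f\in\Sigma(\theta_n')$, then $\|f-\hat f_J\|_\infty\le e'+X'+\zeta'$. Hence
$$T-f\le a'+X+\zeta'.$$
We bound the remainder $X+\zeta'$ on $\Sigma(\theta_n')$. The other remainder is symmetric.

By (12) and $\tau_{K'}\sqrt{\log n}=O(r')$, we have $\mathbb E_f(\zeta'/r')_+^p=O(n^{-\gamma})$ for some $\gamma>0$.

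For $f\in\Sigma(\theta_n')$, (5) and (13) give
$$X\le\big(\mathbb E(\|G\|_\infty\mid W)-V-2\delta r\big)_+.$$
Let $q=\max(p,1)$, and note that $(u-\delta)_+^p\le\delta^{p-q}u_+^q$. By Jensen's inequality, the definition of a threshold and $V=O(r)$,
$$\mathbb E_f(X/r)_+^p\le\delta^{p-q}\,\mathbb E\Big(\frac{\|G\|_\infty-V}{r}-\delta\Big)_+^q=O(n^{-z-\gamma}),$$
after decreasing $\gamma$ if necessary. Multiplying by $(r/r')^p\le n^{z+o(1)}$ gives $\mathbb E_f(X/r')_+^p\le n^{-\gamma+o(1)}$.

These bounds are uniform in $f$ and are $o(\eta_n)$. So $T$ has both required properties for large $n$ in the subsequence, a contradiction. □

We can now prove (10). Form (7) from the estimators of Proposition 3. For $\theta\in\Theta$,
$$\min_{\theta'\in\Theta_n}T_{\theta^\circ\theta'}\le f_n^*\le\max_{\theta'\in\Theta_n}T_{\theta'\theta^\circ}.$$
Consequently, for $f\in\Sigma(\theta)$,
$$\mathbb E_f\big(\|f_n^*-f\|_\infty/a_n(\theta^\circ)-1\big)_+^p\le2|\Theta_n|\eta_n\to0.$$
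Thus, for every $\delta>0$,
$$\sup_{\theta\in\Theta}\ \sup_{f\in\Sigma(\theta)}\mathbb E_f\big(\Delta_n-c(\beta)-\delta\big)_+^p\to0. \tag{18}$$

To remove the dependence on $c$ and $\Theta$, we check that the bounded function $M^*$ is upper semicontinuous on $(0,1]^d$. Let $\beta^{(m)}\to\beta$, and let $\beta'^{(m)}\in B$ be any points allowed in the supremum (9) for $\beta^{(m)}$. Their coordinates exceed $\bar\beta^{(m)}$, so they stay away from $0$. Along a subsequence, $\beta'^{(m)}\to\beta'\in B$, and the sets appearing in (9) equal a fixed $S\ne[d]$ contained in $\{i:\beta_i'\le\beta_i\}$.

If $\bar\beta'>\bar\beta$, the limit of the corresponding terms is at most the term of (9) indexed by $\beta'$. If $\bar\beta'=\bar\beta$, the limit is $M_\beta(S,0)\le\kappa(\beta) M_0(\beta)$. This proves upper semicontinuity.

There are therefore continuous functions $c_m>M^*$ that decrease pointwise to $M^*$. Apply (18) with $c=c_m$, $\delta=1/m$ and $\Theta=(B\cap[1/m,1]^d)\times[1/m,m]^d$. Let $m=m(n)\to\infty$ so slowly that the left side of (18) is at most $1/m(n)$. The resulting estimator satisfies (10).

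For Theorem 2, take $\Theta_n=B\times\{L\}$. Distinct exponents fall under Case 1 with $\bar\beta\neq\bar\beta'$, which does not use the term $\kappa M_0$. For $\theta=\theta'$, take $M=M_0(\beta)$ and $U=U'=U''$ with density $K_{\beta,k}$. Then (15) and (16) give $\mathcal B+V+V'\sim2M_0r$. The rest of the proof is unchanged. The choice $B=\{\beta\}$ gives the non-adaptive upper bound.

## 4 Lower bound

Fix $\theta$, a set $S\subset[d]$, a number $y\ge0$ and constants $0<c<c_1<M_\beta(S,y)$. Write $r=r_n(\theta)$, and let $F$ attain the maximum defining $\Lambda_\beta(y)$. Put $H_i=3(2c_1r/L_i)^{1/\beta_i}$ and
$$g_n(t)=\sum_{i\in S}L_i\operatorname{dist}(t_i,H_i\mathbb Z)^{\beta_i}.$$
This function depends only on the coordinates in $S$, and
$$g_n\in\Sigma(\beta',L')\quad\text{whenever }\beta_i'\le\beta_i\text{ and }L_i'\ge L_i\text{ for all }i\in S. \tag{19}$$

Let $t^1,\dots,t^N$ be the points with $t_i=0$ for $i\in F$ and $t_i\in H_i\mathbb Z\cap[H_i,1-H_i]$ for $i\notin F$. Their number is $N=n^{(1-\omega(F))/(2\bar\beta+1)+o(1)}$. Define
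$$f_m(t)=\max\big(g_n(t),\ c_1r-\rho_\theta(t-t^m)\big).$$
As a maximum of two elements of $\Sigma(\theta)$, each $f_m$ belongs to $\Sigma(\theta)$.

The second function in this maximum is positive only where $|t_i-t_i^m|\le H_i/3$ for all $i$. On that box, $g_n(t)=\sum_{i\in S}L_i|t_i-t_i^m|^{\beta_i}$. Hence $f_m=g_n+\phi_m$, with
$$\phi_m(t)=\Big(c_1r-\sum_{i\in S}2L_i|t_i-t_i^m|^{\beta_i}-\sum_{i\notin S}L_i|t_i-t_i^m|^{\beta_i}\Big)_+ .$$
These bumps have disjoint supports. By (4) and scaling, $\mu=\|\phi_m\|_{L_2([0,1]^d)}/\varepsilon$ satisfies
$$\frac{\mu^2}2=2^{-|F|}\,2^{-\omega(S)/\bar\beta}\,c_1^{1/\nu}\,\frac{\log n}{2\bar\beta+1}=\gamma\ell\log n,$$
where
$$\gamma=\Big(\frac{c_1}{M_\beta(S,y)}\Big)^{1/\nu}<1,\qquad \ell=\frac{1-\omega(F)+y}{2\bar\beta+1}>0.$$

The next proposition uses the classical reduction of adaptation to testing (see Lepski, 1992; Tsybakov, 1998). The new element is the null function $g_n$.

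**Proposition 4.** *Let $\mathcal A=\{\|\hat f_n-g_n\|_\infty\ge(c_1-c)r\}$. Suppose that $\mathbb P_{g_n}(\mathcal A)\le u_n$, where $u_n\to0$ and $u_n\le n^{-y/(2\bar\beta+1)+o(1)}$. Then*
$$\sup_{f\in\Sigma(\theta)}\mathbb P_f\big(\|\hat f_n-f\|_\infty>cr\big)\to1.$$

*Proof.* We may assume $u_n\ge n^{-y-1}$. Put $A_n=1/(u_n\log(1/u_n))$. Then $A_n\to\infty$, $A_nu_n\to0$ and $\log(NA_n)\ge(\ell-o(1))\log n$.

Let $\bar{\mathbb P}=N^{-1}\sum_m\mathbb P_{f_m}$. Its density with respect to $\mathbb P_{g_n}$ is
$$\mathcal L=N^{-1}\sum_m\exp(\mu\xi_m-\mu^2/2).$$
Under $\mathbb P_{g_n}$ the $\xi_m$ are independent standard normal variables. Under $\mathbb P_{f_m}$ only $\xi_m$ changes, by a shift of $\mu$, so the other terms of $\mathcal L$ have total mean at most $1$. Therefore, with $\xi$ standard normal,
$$\bar{\mathbb P}(\mathcal L>A_n)\le\frac2{A_n}+\mathbb P\big(\mu\xi+\mu^2/2>\log(NA_n/2)\big).$$
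This tends to $0$ because $\gamma<1$. Hence $\bar{\mathbb P}(\mathcal A)\le A_nu_n+\bar{\mathbb P}(\mathcal L>A_n)\to0$.

Finally, $\|f_m-g_n\|_\infty=c_1r$, so $\{\|\hat f_n-f_m\|_\infty\le cr\}\subset\mathcal A$. The average over $m$ of $\mathbb P_{f_m}(\|\hat f_n-f_m\|_\infty\le cr)$ thus tends to $0$. □

We now prove (11), treating the two terms of (9) in turn. Let $\hat f_n$ be $p$-adaptive.

For the first term, let $j$ minimize $\omega_j$. Take $S=[d]\setminus\{j\}$ and $y=0$, so that $M_\beta(S,y)=\kappa M_0$. Let $L'$ differ from $L$ only in coordinate $j$. By (19), $g_n\in\Sigma(\beta,L')$ for every $L_j'>0$. The ratio
$$r_n(\beta,L')/r=(L_j'/L_j)^{\omega_j/(2\bar\beta+1)}$$
can be made arbitrarily small. Adaptivity, with Markov's inequality if $p>0$, then forces $\mathbb P_{g_n}(\mathcal A)\to0$. So Proposition 4 applies.

For the second term, let $\beta'\in B$ with $\bar\beta'>\bar\beta$. Take $S=\{i:\beta_i'\le\beta_i\}$ and $y=p(\bar\beta'-\bar\beta)/(2\bar\beta'+1)$. Then $g_n\in\Sigma(\beta',L)$ and $r_n(\beta',L)=o(r)$, so $\mathbb P_{g_n}(\mathcal A)\to0$. If $p>0$, Markov's inequality also gives
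$$\mathbb P_{g_n}(\mathcal A)=O\big((r_n(\beta',L)/r)^p\big)=n^{-y/(2\bar\beta+1)+o(1)}.$$
Proposition 4 applies again, and (11) follows.

The second argument uses a single value of $L$. To finish the proof of Theorem 2, we only need the non-adaptive bound. It is the argument of Korostelev (1993) and Bertin (2004), carried out on a face of the cube.

**Proposition 5.** *For $0<c<M_0(\beta)$, we have $\inf_{\hat f_n}\sup_{f\in\Sigma(\theta)}\mathbb P_f(\Delta_n>c)\to1$.*

*Proof.* Use the construction above with $S=\emptyset$ and $y=0$. The supports of distinct bumps are at $\rho_\theta$-distance at least $2c_1r$. Hence every sum $\sum_m\pm\phi_m$ lies in $\Sigma(\theta)$.

Choose the signs independently and uniformly. An estimator with error at most $cr$ recovers all of them. The Bayes rule does so with probability $\Phi(\mu)^N$, where $\Phi$ is the standard normal distribution function. This tends to $0$, since $N(1-\Phi(\mu))=n^{(1-\gamma)\ell+o(1)}$. □

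We close this section by justifying Remark 4.

**Proposition 6.** *Let $d=1$ and $L'=L/9$. For every sufficiently small $\beta$ there is $\delta>0$ with the following property. No estimator satisfies $\sup_{f\in\Sigma(\theta)}\mathbb P_f(\Delta_n>1+\delta)\to0$ for both $\theta=(\beta,L)$ and $\theta=(\beta,L')$.*

*Proof.* Write $r=r_n(\beta,L)$, $r'=r_n(\beta,L')$ and $\lambda=\lambda_n(\beta)$. Define $h$ by $(L+L')h^\beta=(1+2\delta)(r+r')$, and put
$$\varphi_1(t)=L(h^\beta-|t|^\beta)_+,\qquad \varphi_2(t)=-L'(h^\beta-|t|^\beta)_+,\qquad \varphi_0=\min(\varphi_1,L'h^\beta/2).$$
For $\beta\le1/18$, the function $\varphi_0$ has Hölder constant at most $L'$. Indeed, it suffices to check that $L(1-u^\beta)\le L'(1-u)^\beta$ when $17/18\le u^\beta\le1$. The left side is at most $L'/2$ if $u\le1/2$, and at most $2\beta L(1-u)$ if $u\ge1/2$.

Let $\mu=\|\varphi_1-\varphi_2\|_2/\varepsilon$ and $\mu_0=\|\varphi_1-\varphi_0\|_2/\varepsilon$. Lemma 1 also holds for $d=1$, and gives
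$$\mu/\lambda=\big((1+2\delta)(0.9^{1-2\nu}+0.1^{1-2\nu})\big)^{1/(2\nu)}.$$
Letting $\delta\to0$ and then $\beta\to0$, this tends to $0.9^{-0.9}\,0.1^{-0.1}=1.38\ldots$. The support of $\varphi_1-\varphi_0$ has length $2h(17/18)^{1/\beta}$, so $\mu_0^2/\mu^2=O(\beta^{-2}(17/18)^{1/\beta})$. For small $\beta$ and then small $\delta$, we therefore have $\lambda\le\mu\le1.4\lambda$ and $\mu_0\le\lambda/4$.

Place $N=e^{(1+o(1))\lambda^2/2}$ interior sites at spacing $Ch$, and put a translate of $\varphi_0$, $\varphi_1$ or $\varphi_2$ at each. For $C$ large, the sum lies in $\Sigma(\beta,L)$. It lies in $\Sigma(\beta,L')$ if $\varphi_1$ is not used.

Consider two priors with independent sites. Under both, a site receives $\varphi_2$ with probability $1/2$. Under the first, every other site receives $\varphi_0$. Under the second, every other site receives $\varphi_1$ with probability $N^{-3/4}$, and $\varphi_0$ otherwise. The $\chi^2$-divergence between the two joint laws of $Y$ and the set of $\varphi_2$-sites is at most
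$$(1+N^{-3/2}e^{\mu_0^2})^N-1\to0.$$

Suppose that an estimator as in the statement exists. Flag the sites where it exceeds $\varphi_2(0)+(1+\delta)r'$. With probability tending to $1$, no $\varphi_2$-site is flagged under the first prior, and hence under the second. Under the second prior, all $\varphi_1$-sites are also flagged with probability tending to $1$.

This is impossible, even if the $\varphi_0$-sites are revealed. The probability of labelling all the remaining sites correctly is maximized by the sitewise Bayes rule. That rule flags a $\varphi_2$-site when a standard normal variable exceeds
$$\frac\mu2+\frac{3\log N}{4\mu}\le0.98\lambda .$$
With probability tending to $1$, this happens at one of the roughly $N/2$ such sites. □

## 5 Appendix

*Proof of Lemma 1.* Write $|u|_\beta=\sum_i|u_i|^{\beta_i}$. For a function $\varphi$ supported in $[0,1]$, Dirichlet's integral formula (Lemma 3 in Bertin, 2004) gives
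$$\int\varphi(|u|_\beta)\,du=\alpha\int_0^1\varphi(x)x^{1/\bar\beta-1}dx,\qquad \int|u_i|^{\beta_i}\varphi(|u|_\beta)\,du=\alpha\omega_i\int_0^1\varphi(x)x^{1/\bar\beta}dx.$$
Taking $\varphi(x)=(1-x)_+$ proves the first two claims. Taking $\varphi(x)=(1-x)_+^2$ gives
$$\|(r-\rho_\theta)_+\|_2^2=r^2h_1\cdots h_d\,\frac{2\alpha\bar\beta^3}{(\bar\beta+1)(2\bar\beta+1)}=\varepsilon^2\lambda_n(\beta)^2,$$
by the definition of $C_0$. The functions $K_{\beta,h}$ and $(r-\rho_\theta)_+$ are proportional. So the product of their norms is $\int(r-\rho_\theta)K_{\beta,h}=2\nu r$. □

We use two standard facts about a centred Gaussian field $Z$ on a compact set (Lifshits, 1995; Ledoux, 2001). First, suppose that $Z$ is continuous with standard deviation at most $v$, and that $\Upsilon$ is $1$-Lipschitz for the sup-norm. Then
$$\mathbb P\big(\Upsilon(Z)-\mathbb E\Upsilon(Z)>x\big)\le e^{-x^2/(2v^2)}. \tag{20}$$
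Second, let $\mathcal N(u)$ be the covering number of the index set for the $L_2$ metric of $Z$. Dudley's theorem states that $\mathbb E\sup_t|Z(t)-Z(t_0)|\le C\int_0^\infty\sqrt{\log\mathcal N(u)}\,du$, and that $Z$ has a continuous version when the integral is finite.

*Proof of Lemma 2.* Suppose that $\varphi(\cdot-t)$ is supported in a box with sides at most $1$, which leaves $[0,1]$ only in the coordinates of a set $F$. On this box $\pi$ is at most $2^{|F|}$-to-one. By the Cauchy–Schwarz inequality,
$$\|\varphi^t\|_{L_2([0,1]^d)}^2\le2^{|F|}\|\varphi\|_2^2. \tag{21}$$

Let $Q$ be regular at scale $g$. Its support and increment bounds imply $\|Q\|_\infty=O(1/(g_1\cdots g_d))$. By (21), $Z_Q$ has standard deviation $O(\tau_Q)$. Likewise, on any box $D$ with sides at most $g_i$,
$$\big(\mathbb E|Z_Q(t)-Z_Q(t')|^2\big)^{1/2}\le C\tau_Q\sum_i\big(|t_i-t_i'|/g_i\big)^{1/C}.$$
Dudley's theorem gives continuity and $\mathbb E\sup_D|Z_Q|=O(\tau_Q)$, uniformly in $D$.

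Now suppose that the cube is covered by boxes $D$ on which a centred Gaussian field $Z$ has $\mathbb E\sup_D|Z|\le m$ and standard deviation at most $v_D$. Integrating (20) gives, for $u\ge m$,
$$\mathbb E(\|Z\|_\infty-u)_+^q\le C_q\sum_Dv_D^q\exp\Big(-\frac{(u-m)^2}{2v_D^2}\Big). \tag{22}$$
For $Z_Q$, polynomially many boxes suffice. So for every $A$ there is a constant $C_A$ such that, for all $q\ge1$,
$$\mathbb E\big(\|Z_Q\|_\infty-C_A\tau_Q\sqrt{\log n}\big)_+^q=O(\tau_Q^qn^{-A}). \tag{23}$$
Applying (23) to the three terms of $G$ proves (i).

For (ii), pass to a subsequence along which either $\tau_J=o(\tau_K)$, or $J=K_{\beta,g}$ with $h_i\le g_i\le Ch_i$. In the first case, (23) disposes of $Z_J$ and $\widetilde Z_J$, and we put $Z=Z_K$. In the second case we put $Z=G$.

In the second case, $J$ is non-increasing in each $|x_i|$. With $\xi$ of density $K_\beta$, it follows that
$$\langle K,J\rangle=\mathbb EJ(h_1\xi_1,\dots,h_d\xi_d)\ge\mathbb EJ(g_1\xi_1,\dots,g_d\xi_d)=\|J\|_2^2.$$
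Therefore
$$\|K-J\|_2^2+\|J\|_2^2\le\|K\|_2^2. \tag{24}$$

Divide the $i$th side of the cube into $\lceil1/h_i\rceil$ equal parts. Say that a resulting box has type $F$ if $F$ is the set of coordinates in which it comes within $Ch_i$ of $\{0,1\}$, where $C\ge1$. The number of boxes of type $F$ is
$$O\Big(\prod_{i\notin F}h_i^{-1}\Big)=n^{(1-\omega(F))/(2\bar\beta+1)+o(1)}.$$
By (21) and (24), in both cases the variance of $Z$ on such a box is at most $v_F^2=2^{|F|}\varepsilon^2\|K\|_2^2$. The definition of $V=V(h)$ gives
$$\frac{V^2}{2v_F^2}\ge\Big(\frac{1-\omega(F)}{2\bar\beta+1}+z\Big)\log n,\qquad \frac{V^2}{2v_F^2}\asymp\log n.$$
Apply (22) with $m=O(\tau_K)=o(V)$ and $u=(1+\delta/2)V$. Each of the $2^d$ types contributes $O(V^qn^{-z-\gamma})$ for some $\gamma>0$. This proves (ii). □
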